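# BOUNDS ON THE NUMBER OF STATES FOR HIDDEN MARKOV MODELING OF GAUSSIAN SOURCES WITH BOUNDED LOG-SPECTRA

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number $M$ of states that a hidden Markov model needs to come within discrimination information rate $\varepsilon$ of a scalar stationary Gaussian source whose spectral density is bounded away from zero and infinity. When the discrimination information is taken from the source to the model, $\ln M$ is shown to equal, up to one logarithmic factor, the least trace norm of the Hankel matrix of a spectrum within squared error $\varepsilon$ of the true one. For the reverse and the symmetrized measures no logarithmic factor is lost: $\ln M$ is given by the least sum of order times variance over approximations of the source by independent moving averages. Both statements allow constant factors in $\ln M$ and in $\varepsilon$, and an additive term of order $\ln^2(1/\varepsilon)$. The lower bounds hold for arbitrary output densities, and the upper bounds use Gaussian ones. We obtain the exact growth exponent of $\ln M$ for every such source, and the exact worst-case rate $(\ln M)^{-2s/(1-s)}$ for Hölder spectra of order $0<s<1$.

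## 1. Introduction

Hidden Markov models (HMM's) are routinely fitted to sources that are not hidden Markov. Ephraim, Dembo and Rabiner [1] made this their starting point. They described the source by its covariances, measured the mismatch by discrimination information, and gave a locally convergent descent algorithm for a fixed number of states. This leaves open how small the mismatch can be made, and which property of the covariances decides it.

We answer these questions, up to the factors stated below, for scalar stationary Gaussian sources with spectral density bounded away from zero and infinity. The Gaussian law is the maximum entropy law with the given covariances. We fix it, whereas [1] minimizes over all laws consistent with the measurements. Section 4 shows that a model with few states can match every covariance of a source for which exponentially many states are needed.

Although the set of HMM's is not convex, the answer is given by convex programs in the spectrum. The first minimizes the trace norm of a Hankel matrix, which is familiar as a heuristic substitute for the order of a linear system [2]. It determines the logarithm of the number of states up to one logarithmic factor. The second splits the source into independent moving averages and charges each its order times its variance. For the reverse and the symmetrized discrimination information, it determines that logarithm up to constants. In both cases the upper bound has an additive term $\ln^2(1/\varepsilon)$, so the order is not determined for very smooth spectra, such as a fixed rational one.

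Finesso, Grassi and Spreij [3] posed the approximation problem for a fixed number of states and proposed an algorithm. Kontoyiannis and Meyn [4] and Janssens and McCrary [5] gave conditions under which continuous-state Markov processes can be approximated arbitrarily well by HMM's. Feng and Meng [6] obtained sharp memory bounds for certain finite-alphabet sources, chiefly for machines whose state is a function of the observations. Song [7] counted real-valued linear state variables, where the Hankel rank is decisive. The standard lower bound on $\ln M$ is the mutual information between past and future (see [8]). Neither that quantity nor the rank has the right order for our problem.

The closest result we know is the formula of Sula and Gastpar [9] for a relaxation of Wyner's common information [10] between two Gaussian vectors. It is a water-filling sum over canonical correlations, and it concerns a single cut between past and future. An HMM must serve all cuts and all time scales with one state, and its error is counted per sample. Our converses therefore show that the demands of different time scales add up, and our construction meets them simultaneously.

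The construction combines the Hubbard–Stratonovich transformation [11] with random codebooks as in [10]. The first converse uses Talagrand's transportation inequality [12]. The second uses conditional expectations on staggered grids, a device related to finite range decompositions [13] and entanglement renormalization [14], after conditioning on a noisy observation as in [15].

Section 2 states the theorems and proves the upper bounds. Section 3 proves the lower bounds, and Section 4 derives rates.

## 2. Hidden Markov modeling of Gaussian sources

### 2.1 Problem Formulation

Let $Q$ be the probability distribution (PD) of a zero mean stationary Gaussian sequence $\{Y_t\}$ with spectral density $f$, where

$$0<a\le f(\omega)\le 1. \tag{1}$$

The upper bound is only a normalization. Throughout, $c$ and $C$ denote positive constants which depend only on $a$ and may change between occurrences.

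An HMM $P$ has $M\ge2$ states, any initial distribution, any transition matrix, and any probability density function (pdf) on the real line for the output of each state. Let $P_n$ and $Q_n$ be the PD's of the first $n$ outputs, and define

$$\bar D(Q\|P)\triangleq\limsup_{n\to\infty}\frac1nD(Q_n\|P_n),$$

and $\bar D(P\|Q)$ likewise. Let $M_f(\varepsilon)$ be the least number of states for which $\bar D(Q\|P)\le\varepsilon$ is achievable. Let $M_f^*(\varepsilon)$ be the corresponding number for $\bar D(P\|Q)\le\varepsilon$.

Integrals and $L^p$ norms over frequency use the measure $d\omega/2\pi$. Functions of $\omega$ are real and even, and "polynomial" means trigonometric polynomial unless stated otherwise. The Fourier coefficients of $u$ are $\hat u(k)$. We write $T_n(u)$ for the $n\times n$ Toeplitz matrix $\{\hat u(s-t)\}$ and $H(u)$ for the Hankel matrix $\{\hat u(s+t+1)\}_{s,t\ge0}$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\#$ denotes transpose. The first complexity measure is

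$$N_f(\varepsilon)\triangleq\inf\{\|H(g)\|_*:\ \|f-g\|_2^2\le\varepsilon\}. \tag{2}$$

A *decomposition* of $g$ is a representation $g=\sum_{n\ge0}p_n$, where $p_n$ is a nonnegative polynomial of degree at most $n$. Its *cost* is $\sum_n n\int p_n$. Thus $p_n$ is the spectrum of a moving average of order at most $n$, and $\int p_n$ is its variance. Any countable sum of nonnegative polynomials is put in this form by collecting terms of equal degree. The second measure is

$$V_f(\varepsilon)\triangleq\inf\Big\{\sum_n n\int p_n:\ g=\sum_np_n\le2,\ \|f-g\|_2^2\le\varepsilon\Big\}, \tag{3}$$

where the infimum is over decompositions. Fejér means of $f$ show that both measures are finite.

**Theorem 1:** Assume (1), and let $0<\varepsilon\le1/2$. Then

$$c\,N_f(C\varepsilon)\le\ln M_f(\varepsilon)\le C\,N_f(c\varepsilon)\ln\frac{2+N_f(c\varepsilon)}{\varepsilon}+C\ln^2\frac1\varepsilon. \tag{4}$$

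The same bounds hold for $M_f^*(\varepsilon)$. □

**Theorem 2:** Assume (1), and let $0<\varepsilon\le1/2$. Then

$$c\,V_f(C\varepsilon)\le\ln M_f^*(\varepsilon)\le C\,V_f(c\varepsilon)+C\ln^2\frac1\varepsilon. \tag{5}$$

The upper bound is achieved by an HMM with Gaussian outputs for which $\bar D(Q\|P)+\bar D(P\|Q)\le\varepsilon$. Hence the upper bound also holds for $M_f(\varepsilon)$, and both bounds hold for the symmetrized measure. □

We have not proved the lower bound of (5) for $M_f$. For that quantity, the logarithmic gap in (4) remains in general.

Up to the order of its rows, the nonzero part of $H(p_n)$ is an off-diagonal block of the positive semidefinite matrix $T_{2n}(p_n)$. Hence $\|H(p_n)\|_*\le n\int p_n$, and

$$N_f(\varepsilon)\le V_f(\varepsilon). \tag{6}$$

The lower bound for $M^*_f$ in Theorem 1 therefore follows from Theorem 2.

### 2.2 Approximation of the spectrum

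Let $\mathcal V_j$ be the de la Vallée Poussin kernel whose coefficients equal 1 for $|k|\le2^j$ and fall linearly to 0 at $|k|=2^{j+1}$. Set $\mathcal V_{-1}\triangleq1$, and define

$$\Delta_ju\triangleq u*(\mathcal V_j-\mathcal V_{j-1}),\qquad \|u\|_B\triangleq\sum_{j\ge0}2^j\|\Delta_ju\|_1 .$$

The operator $\Delta_j$ has norm at most 6 on every $L^p$, and it keeps only frequencies $2^{j-1}<|k|<2^{j+1}$. Peller's theorem [16, Ch. 6] states that

$$c\|u\|_B\le\|H(u)\|_*\le C\|u\|_B. \tag{7}$$

We use the classical inequalities of Bernstein and Jackson [17], and the normalized Fejér kernels

$$\phi_j(\omega)\triangleq\prod_{i=0}^{j-1}\cos^2(2^{i-1}\omega).$$

These satisfy $1=\phi_0\ge\phi_1\ge\cdots\ge0$, $\deg\phi_j<2^j$ and $\int\phi_j=2^{-j}$. Also, $\phi_j\ge4/\pi^2$ for $|\omega|\le\pi2^{-j}$.

If $u$ and $1/u$ are positive and bounded, then

$$\|T_n(u)^{-1}-T_n(1/u)\|_F^2=o(n), \tag{8}$$

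because $\|T_n(u)T_n(1/u)-I\|_F^2\le\|u\|_\infty^2\sum_k\min(n,|k|)\,|\widehat{1/u}(k)|^2$.

**Lemma 1:** Let $\psi$ be smooth on $[0,2]$ with $\psi'>0$. If $g\le2$ has a decomposition of cost $v$, then $\psi(g)-\psi(0)$ has a decomposition of cost at most $C_\psi v$.

*Proof:* Let $s_n=p_0+\cdots+p_n$, and let $d(x,y)=\int_0^1\psi'(y+t(x-y))\,dt$. Then

$$\psi(g)=\psi(p_0)+\sum_{n\ge1}p_n\,d(s_n,s_{n-1}).$$

The function $d$ is smooth and positive on $[0,2]^2$. By Jackson's theorem there are algebraic polynomials of total degree at most $2^k$ within $C_04^{-k}$ of $d$. Subtracting $2C_04^{-k}$ gives polynomials $d_k$ with

$$C_04^{-k}\le d-d_k\le3C_04^{-k}.$$

These increase with $k$ and are nonnegative from some $k_0$ on. Hence $d=\sum_{k\ge k_0}e_k$, where $e_k$ has degree at most $2^k$ and $0\le e_k\le C_\psi4^{-k}$.

The nonnegative polynomial $p_ne_k(s_n,s_{n-1})$ has degree at most $(2^k+1)n$ and integral at most $C_\psi4^{-k}\int p_n$. Summing over $k$ and $n$ bounds the cost. □

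For $\lambda>0$, let $h_j$ be $\Delta_jf$ clipped to the interval $[-\lambda2^j,\lambda2^j]$, and define

$$K(\lambda)\triangleq\sum_j\int h_j\,\Delta_jf=\sum_j\int\min\{|\Delta_jf|^2,\ \lambda2^j|\Delta_jf|\}. \tag{9}$$

**Lemma 2:**

(a) $cK(\lambda)\le\inf_g\{\|f-g\|_2^2+\lambda\|g\|_B\}\le CK(\lambda)$.

(b) If $\psi$ is smooth and $\psi'$ has compact support, then $\|\psi(g)\|_B\le C_\psi\|g\|_B$.

*Proof:* (a) The first inequality follows from $\min\{(x+y)^2,\mu|x+y|\}\le4x^2+2\mu|y|$, with $x=\Delta_j(f-g)$ and $y=\Delta_jg$. For the second, let $\tilde\Delta_j=\Delta_{j-1}+\Delta_j+\Delta_{j+1}$ with $\Delta_{-1}=0$, and take

$$g=\hat f(0)+\sum_j\tilde\Delta_j(\Delta_jf-h_j).$$

Since $\tilde\Delta_j\Delta_j=\Delta_j$, we have $f-g=\sum_j\tilde\Delta_jh_j$. Thus $\|f-g\|_2^2\le C\sum_j\|h_j\|_2^2\le CK(\lambda)$. Also,

$$\lambda\|g\|_B\le C\sum_j\lambda2^j\|\Delta_jf-h_j\|_1=C\sum_j\int h_j(\Delta_jf-h_j)\le CK(\lambda).$$

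(b) This is a known type of estimate (cf. [18]). Let $\chi(x)=\int_0^x|\psi''|$, which is bounded. For smooth periodic $u$, integration by parts gives $\int|\psi''(u)|u'^2=-\int\chi(u)u''$. Hence $\|(\psi(u))''\|_1\le C_\psi\|u''\|_1$. Taking $u=g*\mathcal V_{j-1}$ and using Bernstein's inequalities,

$$\|\Delta_j\psi(g)\|_1\le C_\psi\big(\|g-u\|_1+4^{-j}\|u''\|_1\big)\le C_\psi\sum_i\min(1,4^{i-j})\|\Delta_ig\|_1 .$$

Multiply by $2^j$ and sum over $j$. □

### 2.3 Construction of the model

The model is built from a decomposition of the inverse spectrum.

**Lemma 3:** Let $0<\varepsilon\le1/2$, and let $R=\kappa-\sum_{n=1}^{2^J}p_n$, where $\kappa$ is a constant and the sum is a decomposition of cost $v$. Suppose that $1/2\le R\le B$ and $\|R-1/f\|_2^2\le\varepsilon$. Then there is an HMM with Gaussian outputs such that

$$\bar D(Q\|P)+\bar D(P\|Q)\le C\varepsilon,\qquad \ln M\le C\big(v+J^2+\ln^2(1/\varepsilon)\big).$$

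Here $C$ depends only on $a$ and $B$.

*Proof:* Let $L=\lceil2^J/\varepsilon\rceil$, and let $G$ be the zero mean Gaussian PD on $\mathbb R^L$ with inverse covariance $T_L(R)$. We approximate $G$ by an HMM of length $L$ and repeat that model independently.

*Factorization.* For $0\le j\le J$, let $q_j$ be the sum of the $p_n$ with $2^{j-1}<n\le2^j$, and let $v_j=2^j\int q_j$. Then $\sum_jv_j\le2v$. By the Fejér–Riesz theorem,

$$y^\#T_L(q_j)y=|\varphi_j*y|^2,$$

where $\varphi_j$ is a real filter supported on $\{0,\ldots,2^j\}$ and $y$ is extended by zeros.

Cut the output of this filter into consecutive blocks $\beta$ of length $2^j$, which we say have level $j$. There are at most $3L2^{-j}$ of them. Write block $\beta$ as $F_\beta y$, so that $\|F_\beta\|_F^2\le v_j$. It depends only on the $y_t$ with $t$ in an interval $I_\beta$, and each $t$ lies in at most two such intervals of each level. The pdf of $G$ is

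$$\gamma(y)\propto e^{-\kappa|y|^2/2}\prod_\beta e^{|F_\beta y|^2/2}.$$

*Codebooks.* Let $\mathcal N(\cdot\,;S)$ be the zero mean Gaussian pdf with covariance $S$. For a block $\beta$ of level $j$, set

$$S_\beta=I+8F_\beta F_\beta^\#,\qquad m_j=\lceil100L^4e^{10v_j}\rceil .$$

Draw $w_{\beta1},\ldots,w_{\beta m_j}$ from $\mathcal N(\cdot\,;S_\beta)$, all draws being independent. Define

$$\rho_\beta(w,y)\triangleq\frac{\mathcal N(w-F_\beta y;I)}{\mathcal N(w;S_\beta)},\qquad \Lambda_\beta(y)\triangleq\frac1{m_j}\sum_i\rho_\beta(w_{\beta i},y),\qquad\Lambda\triangleq\prod_\beta\Lambda_\beta .$$

Let $P_L$ have pdf $p=\gamma\Lambda/\mathcal Z$, where $\mathcal Z=\int\gamma\Lambda\,dy$.

We check that this is an HMM. Expanding the product gives a sum over index tuples $(i_\beta)$,

$$p(y)\propto\sum_{(i_\beta)}\ \prod_\beta b_{\beta i_\beta}\prod_{t=1}^Le^{-\kappa y_t^2/2+\mu_ty_t},\qquad \mu=\sum_\beta F_\beta^\#w_{\beta i_\beta},$$

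with positive constants $b_{\beta i}$. The number $\mu_t$ is a function of $t$ and $x_t\triangleq(i_\beta:t\in I_\beta)$. Given the indices, the $y_t$ are independent Gaussians with means $\mu_t/\kappa$ and variance $1/\kappa$. Since the $I_\beta$ are intervals, the PD of $(x_1,\ldots,x_L)$ is a product of functions of consecutive pairs, and is therefore Markov.

Take $(t,x_t)$ as the state and restart independently after $t=L$. This gives a homogeneous HMM $P$ with $M\le L\prod_jm_j^2$, which satisfies the stated bound on $\ln M$.

*Choice of the codebooks.* For fixed $y$ and $u=F_\beta y$, we have $E_w\rho_\beta=1$. In each eigendirection of $S_\beta$, with eigenvalue $k\ge1$ and component $u_0$ of $u$, the second moment has the factor $k(2k-1)^{-1/2}e^{u_0^2/(2k-1)}$. Hence

$$E_w\rho_\beta^2\le(\det S_\beta)^{1/2}\exp(u^\#S_\beta^{-1}u)\le e^{4v_j}\exp(u^\#S_\beta^{-1}u).$$

Now draw $y$ from $G$ or from $Q_L$, independently of the codebooks. Both covariances are at most $2I$. Thus $u^\#S_\beta^{-1}u=\sum_i\nu_i\zeta_i^2$, with independent standard Gaussians $\zeta_i$, where $\nu_i\le1/4$ and $\sum_i\nu_i\le2v_j$. Its exponential has mean $\prod_i(1-2\nu_i)^{-1/2}\le e^{4v_j}$. In both cases, therefore,

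$$E(\Lambda_\beta-1)^2\le e^{8v_j}/m_j\le e^{-2v_j}/(100L^4). \tag{10}$$

With $\ln^-x=\max(-\ln x,0)$, consider the nonnegative functions of the codebooks

$$\Phi=E_G[\Lambda\ln\Lambda-\Lambda+1],\qquad\Phi'=\sum_\beta E_{Q_L}\ln^-\Lambda_\beta .$$

For fixed $y$ the $\Lambda_\beta$ are independent with mean one. Using $x\ln x\le(x-1)+(x-1)^2$ and (10),

$$E\Phi=\sum_\beta E[\Lambda_\beta\ln\Lambda_\beta]\le 6/(100L^3)<0.01 .$$

Next, $\ln^-$ is convex and $\rho_\beta\ge e^{-|w-u|^2/2}$. Hence $\ln^-\Lambda_\beta$ has root mean square at most $C(2^j+v_j)$. The inequality $\ln^-x\le|1-x|(1+\ln^-x)$, the Cauchy–Schwarz inequality and (10) give

$$E\Phi'\le C\sum_jL2^{-j}\cdot e^{-v_j}L^{-2}(2^j+v_j)\le C.$$

By Markov's inequality we may fix codebooks with $\Phi\le0.1$ and $\Phi'\le C$. Since

$$\Phi=\mathcal Z\,D(P_L\|G)+(\mathcal Z\ln\mathcal Z-\mathcal Z+1)$$

and both terms are nonnegative, $1/2\le\mathcal Z\le2$. Consequently,

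$$D(P_L\|G)\le0.2,\qquad E_{Q_L}\ln(\gamma/p)\le\ln\mathcal Z+\Phi'\le C. \tag{11}$$

*Concatenation.* Discrimination information is nondecreasing in $n$, so it suffices to consider multiples $n$ of $L$. Let $G_n$ be the product of $n/L$ copies of $G$, with inverse covariance $\Theta_n$. Then

$$\|\Theta_n-T_n(R)\|_F^2\le(n/L)2^J\|R\|_2^2\le Cn\varepsilon .$$

Together with the hypothesis on $R$ and (8), this gives $\|\Theta_n-T_n(f)^{-1}\|_F^2\le Cn\varepsilon$ for large $n$.

The eigenvalues $\theta_i$ of $\Theta_n^{-1}T_n(f)^{-1}$ thus lie in $[c,C]$ and satisfy $\sum_i(\theta_i-1)^2\le Cn\varepsilon$. For a small constant $\vartheta>0$, both of the following are at most $Cn\varepsilon$, since their first order terms cancel:

$$D(Q_n\|G_n)=\tfrac12\sum_i(\theta_i^{-1}-1+\ln\theta_i),$$

$$\Xi\triangleq\ln E_{G_n}(dG_n/dQ_n)^\vartheta=-\tfrac12\sum_i\big[\vartheta\ln\theta_i+\ln(1-\vartheta(\theta_i-1))\big].$$

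By stationarity of $Q$ and (11),

$$D(Q_n\|P_n)\le D(Q_n\|G_n)+Cn/L\le Cn\varepsilon.$$

By the Donsker–Varadhan inequality and (11),

$$D(P_n\|Q_n)\le(1+\vartheta^{-1})D(P_n\|G_n)+\vartheta^{-1}\Xi\le Cn\varepsilon .\qquad\square$$

In the next two proofs we achieve $C\varepsilon$ for small $\varepsilon$. Replacing $\varepsilon$ by $c\varepsilon$ then gives the stated bounds.

*Proof of the upper bound in Theorem 2:* Take $g$ in (3) with cost at most $v=V_f(\varepsilon)+1$. Apply Lemma 1 with a function $\psi$ that equals $-1/x$ on $[a,2]$. This gives

$$-\psi(g)=\kappa-\sum_np'_n,\qquad\kappa=-\psi(0),$$

with cost at most $Cv$. This function lies in $[1/2,\kappa]$ and is within $C\sqrt\varepsilon$ of $1/f$ in $L^2$.

Let $J$ be the least integer with $2^J\ge v/\varepsilon$, and delete the terms with $n>2^J$. Their sum is at most $\kappa$ and has integral at most $C\varepsilon$, so its squared $L^2$ norm is at most $C\varepsilon$. Absorb $p'_0$ into the constant and apply Lemma 3, noting that $J^2\le C(v+\ln^2(1/\varepsilon))$. □

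*Proof of the upper bound in Theorem 1:* Let $N=N_f(\varepsilon)+1$. By (7), there is $g$ with $\|f-g\|_2^2\le\varepsilon$ and $\|g\|_B\le CN$. Choose $\psi$ as in Lemma 2(b), with values in $[1/2,2/a]$ and equal to $1/x$ on $[a,1]$. Then $u=\psi(g)$ satisfies $\|u\|_B\le CN$ and $\|u-1/f\|_2^2\le C\varepsilon$.

Let $J$ be the least integer with $2^J\ge N/\varepsilon$, and let $R=u*2^J\phi_J$. Then $1/2\le R\le2/a$ and $\|R\|_B\le CN$. By Parseval's identity and the boundedness of $u$,

$$\|R-u\|_2^2\le C\sum_j\min(1,4^{j-J})\|\Delta_ju\|_1\le C2^{-J}N\le C\varepsilon .$$

It remains to decompose $R=\hat R(0)+\sum_{j\le J}\Delta_jR$. Fix $j$, and cut the circle into $2^j$ equal arcs with centers $\omega_k=2\pi k2^{-j}$. Let $c_k$ be $\pi^2/4$ times the maximum of $|\Delta_jR|$ on the $k$th arc. Bounding each maximum by the mean plus the variation on the arc, and using Bernstein's inequality,

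$$\sum_kc_k\le C2^j\|\Delta_jR\|_1.$$

The polynomials $r_i=\sum_kc_k\phi_i(\cdot-\omega_k)$ are even and decrease with $i$. Moreover, $r_0=\sum_kc_k$ is constant and $r_j\ge\Delta_jR$. In the identity

$$\Delta_jR=r_0-\sum_{i<j}(r_i-r_{i+1})-(r_j-\Delta_jR),$$

each bracket is a nonnegative polynomial of degree at most $2^J$. Each bracket in the sum costs at most $r_0$, and the last one costs at most $2r_0$. Summing over $j$, the total cost is at most $C(J+2)N$. Lemma 3 now gives the upper bound in (4), for both $M_f$ and $M_f^*$. □

## 3. Converse analysis

### 3.1 Discrimination information from the source to the model

We first bound the correlation that can remain between two vectors which are nearly independent given a discrete variable. Let $\mathcal W$ be the quadratic Wasserstein distance. Talagrand's inequality [12] states that if $G$ is zero mean Gaussian with covariance at most $I$, then every PD $\mu$ satisfies

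$$|\text{mean of }\mu|^2\le\mathcal W^2(\mu,G)\le2D(\mu\|G). \tag{12}$$

**Lemma 4:** Let each of $U$ and $V$ be zero mean Gaussian with covariance at most $I$, and let $X$ be a discrete random variable. Put $\delta=I(U;V|X)$. Let $\alpha^2$ be the mean of $\mathcal W^2$ between the conditional PD of $U$ given $X$ and the PD of $U$. Define $\beta^2$ in the same way for $V$. Then, for every matrix $B$,

$$E[U^\#BV]\le\|B\|_F\sqrt{2\delta}+\|B\|\,\beta\big(\alpha+\sqrt{2\delta}\big).$$

*Proof:* Generate $U'$ from $(U,X)$ and $V'$ from $(V,X)$ by optimal couplings, using independent randomness. Then $U'$ has the PD of $U$, is independent of $X$, and satisfies $E|U-U'|^2=\alpha^2$. The analogous statements hold for $V'$.

By data processing, $I(V';U,X)\le\delta$ and $I(U';V,V',X)\le\delta$. By (12), the vectors $E[V'|U,X]$ and $E[U'|V,V',X]$ have mean square at most $2\delta$. Now write

$$U^\#BV=U^\#BV'+(U-U')^\#B(V-V')+U'^\#B(V-V').$$

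Replace $V'$ in the first term and $U'$ in the last by these conditional means, which does not change the expectations. The result follows from the Cauchy–Schwarz inequality and $E|B^\#U|^2\le\|B\|_F^2$. □

*Proof of the lower bound in Theorem 1:* Let $P$ have $M$ states and $\bar D(Q\|P)\le\varepsilon$. Fix $J$ and a large $n$, and index time by $0,\ldots,n$. Draw $Y$ from the source, and draw the state sequence $X$ from its conditional PD given $Y$ under the model. Call the joint PD $\tilde Q$. Its discrimination information from the joint PD under $P$ is $D(Q_{n+1}\|P_{n+1})\le2n\varepsilon$. All mutual informations below refer to $\tilde Q$.

*A cut that is good at all scales.* Let $\mathcal D(s,t)$ be the conditional discrimination information, from $\tilde Q$ to $P$, of $(X,Y)_{(s,t]}$ given $X_s$. For $s<\tau<t$, the chain rule and the Markov property of $P$ give

$$\mathcal D(s,t)\ge\mathcal D(s,\tau)+\mathcal D(\tau,t)+I(Y_{(s,\tau]};Y_{(\tau,t]}\,|\,X_\tau). \tag{13}$$

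Define

$$\delta_j(\tau)\triangleq I\big(Y_{(\tau-2^{j+1},\tau]};Y_{(\tau,\tau+2^{j+1}]}\,\big|\,X_\tau\big).$$

Tile the integers with intervals of length $2^{J+1}$ at a uniformly random offset. Bisect repeatedly the tiles contained in $(0,n]$, and apply (13) at each step. For $j<J$, each $\tau$ at distance at least $2^{J+1}$ from both ends is the midpoint of an interval of length $2^{j+2}$ with probability $2^{-j-2}$. Hence, summing over these $\tau$,

$$\sum_\tau\sum_{j<J}2^{-j-2}\delta_j(\tau)\le\mathcal D(0,n)\le2n\varepsilon.$$

For large $n$, some $\tau$ therefore satisfies

$$\sum_{j<J}2^{-j}\delta_j\le9\varepsilon,\qquad\delta_j=\delta_j(\tau). \tag{14}$$

Shift time so that this $\tau$ is $0$.

*Test matrices.* Let

$$\mathcal A_j=\{s:2^{j-3}\le-s<2^{j-2}\}\ \ (j\ge3),\qquad\mathcal A_0=\mathcal A_1=\mathcal A_2=\{0\},$$

and let $\mathcal B_j=\{t:2^{j-2}<t<2^{j+1}\}$. Let $U_j$ and $V_j$ be the restrictions of $Y$ to $\mathcal A_j$ and $\mathcal B_j$. Then $I(U_j;V_j|X_0)\le\delta_j$.

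Let $\alpha_j$ and $\beta_j$ be the quantities of Lemma 4 for $(U_j,V_j,X_0)$. Every integer lies in at most three of all these sets. Restricting one optimal coupling of the whole sequence to each set, and using (12),

$$\sum_{j<J}(\alpha_j^2+\beta_j^2)\le6I(Y;X_0)\le6\ln M. \tag{15}$$

Fix $\lambda>0$, take $h_j$ as in (9), and define

$$B_j\triangleq\frac2{|\mathcal A_j|}\big\{\widehat{\Delta_jh_j}(t-s)\big\}_{s\in\mathcal A_j,\ t\in\mathcal B_j}.$$

Each row contains every positive frequency of $\Delta_jh_j$ exactly once. Hence

$$E[U_j^\#B_jV_j]=\int f\,\Delta_jh_j=\int h_j\,\Delta_jf .$$

We have $|\mathcal A_j|\ge2^{j-3}$ and $\|h_j\|_\infty\le\min(\lambda2^j,6)$. Since $B_j$ is a multiple of a submatrix of a Toeplitz matrix,

$$\|B_j\|\le C\min(\lambda,2^{-j}),\qquad\|B_j\|_F^2\le C2^{-j}\|h_j\|_2^2 .$$

*Summation.* Let $K_J$ be the sum in (9) restricted to $j<J$, so that $\sum_{j<J}\|h_j\|_2^2\le K_J$. Lemma 4, (14) and (15) give

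$$\begin{aligned}K_J&\le C\sum_{j<J}\|h_j\|_2(2^{-j}\delta_j)^{1/2}+C\sum_{j<J}\min(\lambda,2^{-j})(\alpha_j^2+\beta_j^2+\delta_j)\\&\le C\sqrt{K_J\,\varepsilon}+C\lambda\ln M+C\varepsilon .\end{aligned}$$

Solving for $K_J$ and letting $J\to\infty$, we obtain $K(\lambda)\le C(\varepsilon+\lambda\ln M)$. Take $\lambda=\varepsilon/\ln M$. Lemma 2(a) then provides $g$ with $\|f-g\|_2^2\le C\varepsilon$ and $\|g\|_B\le C\ln M$. By (7), $N_f(C\varepsilon)\le C\ln M$. □

### 3.2 Discrimination information from the model to the source

Here we extract a decomposition from the model itself. Conditioning on the states along a grid makes the intervening blocks independent, and so splits off a banded covariance. Bounding each grid separately would charge $\ln M$ at every scale. With staggered grids, the charges telescope.

**Lemma 5:** Let $X_1,\ldots,X_n$ be a Markov chain on $M$ states, not necessarily homogeneous. Given $X$, let the $Y_t$ be independent, with pdf's depending only on $t$ and $X_t$. Assume that $Y$ has finite second moments and finite differential entropy $h(Y)$. For every $J\ge1$ there are matrices

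$$0\preceq\Sigma_0\preceq\cdots\preceq\Sigma_J\preceq\operatorname{Cov}(Y)$$

and numbers $\iota_j\ge0$ such that:

(a) $\Sigma_0$ is diagonal, and $\Sigma_j(s,t)=0$ for $|s-t|\ge2^{j+2}$;

(b) $h(Y)-\iota_j\le\frac12\ln\det(2\pi e\Sigma_j)$;

(c) $\sum_{j\le J}2^j\iota_j\le6n\ln M$.

*Proof:* Let $X_t$ be a constant for $t\notin[1,n]$. Fix $\tau\in\{0,\ldots,2^J-1\}$, and define the grids

$$\Gamma_0=\mathbb Z,\qquad\Gamma_j=\tau+2^{j-1}+2^j\mathbb Z\quad(j\ge1).$$

Put $U^{-1}=Y$ and $U^j=E[U^{j-1}|X_{\Gamma_j}]$. By orthogonality,

$$\Sigma_j\triangleq\operatorname{Cov}(Y)-\operatorname{Cov}(U^j)=\sum_{i=0}^j\operatorname{Cov}(U^{i-1}-U^i).$$

These matrices increase with $j$, and $\Sigma_0$ is diagonal.

The variable $U^0_t$ depends only on $X_t$. By the Markov property, conditioning on $X_{\Gamma_j}$ extends the interval of dependence on each side only to the next point of $\Gamma_j$, which is less than $2^j$ away. Hence, for $j\ge1$, the variable $U_t^{j-1}-U^j_t$ depends only on the states in an interval with endpoints in $\Gamma_j$, within distance less than $2^{j+1}$ of $t$. It has zero mean given $X_{\Gamma_j}$. Disjoint such intervals are independent given $X_{\Gamma_j}$. This proves (a).

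Construct a Markov chain $Y\to\tilde X^0\to\tilde X^1\to\cdots\to\tilde X^J$ in which $(Y,\tilde X^0)$ has the PD of $(Y,X)$, and $(\tilde X^{j-1},\tilde X^j)$ has the PD of $(X_{\Gamma_{j-1}},X_{\Gamma_j})$. By induction, $E[Y|\tilde X^j]$ is the same function of $\tilde X^j$ as $U^j$ is of $X_{\Gamma_j}$. Therefore $Y-E[Y|\tilde X^j]$ has covariance $\Sigma_j$, and

$$h(Y)-I(Y;\tilde X^j)=h(Y|\tilde X^j)\le\tfrac12\ln\det(2\pi e\Sigma_j). \tag{16}$$

For $j=0,1$, bound the information in (16) by $\iota_j=n\ln M$. For $j\ge2$, data processing bounds it by $I(X_{\Gamma_{j-1}};X_{\Gamma_j})$. Let $\iota_j$ be the average of this last quantity over $\tau$. To evaluate it, define

$$\eta(d)\triangleq\sum_tH(X_t|X_{t-d}),\qquad0\le\eta(d)\le n\ln M .$$

The average of $H(X_{\Gamma_j})$ is $2^{-j}\eta(2^j)$. With $d=2^{j-2}$, each $t\in\Gamma_j$ is the midpoint of the consecutive points $t\pm d$ of $\Gamma_{j-1}$. Hence

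$$H(X_{\Gamma_j}|X_{\Gamma_{j-1}})=\sum_{t\in\Gamma_j}\big[H(X_t|X_{t-d})+H(X_{t+d}|X_t)-H(X_{t+d}|X_{t-d})\big],$$

whose average is $2^{-j}(2\eta(d)-\eta(2d))$. Therefore

$$2^j\iota_j=\eta(2^j)+\eta(2^{j-1})-2\eta(2^{j-2}).$$

The sum over $2\le j\le J$ telescopes to at most $\eta(2^J)+2\eta(2^{J-1})\le3n\ln M$. This proves (c). Finally, average the $\Sigma_j$ over $\tau$. Property (a) is preserved, and (b) follows from (16) and the concavity of $\ln\det$. □

*Proof of the lower bound in Theorem 2:* Let $P$ have $M$ states and $\bar D(P\|Q)\le\varepsilon$. Let $J$ be the least integer with $2^J\ge\varepsilon^{-1}\ln M$. Take $n$ large, so that $D(P_n\|Q_n)\le2n\varepsilon$. In particular, the second moments and the differential entropy of $P_n$ are finite.

Let $Z$ be $Y$ plus independent standard white Gaussian noise. Under $Q$, the conditional PD of $Y$ given $Z$ is Gaussian with covariance

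$$\bar\Sigma=I-T_n(1+f)^{-1},\qquad\tfrac a{1+a}I\preceq\bar\Sigma\preceq I .$$

Under $P$, the conditional PD of $(X,Y)$ given $Z=z$ satisfies the hypotheses of Lemma 5 for almost every $z$. Apply the lemma, and average $\Sigma_j$ and $\iota_j$ over $z$ under $P$. Then (a) and (c) still hold, and (b) holds with $h(Y|Z)$ in place of $h(Y)$. Moreover,

$$\Sigma_J\preceq E\operatorname{Cov}(Y|Z)\preceq E(Y-Z)(Y-Z)^\#=I.$$

By the chain rule, the mean discrimination information between the two conditional PD's of $Y$ is at most $2n\varepsilon$. Thus

$$2n\varepsilon\ge-h(Y|Z)+\tfrac12\ln\det(2\pi\bar\Sigma)+\tfrac12\operatorname{tr}(\bar\Sigma^{-1}\Sigma_J).$$

Substituting (b), and writing $\ell(x)=x-1-\ln x$,

$$4n\varepsilon+2\iota_j\ge\operatorname{tr}\ell\big(\bar\Sigma^{-1/2}\Sigma_j\bar\Sigma^{-1/2}\big)+\operatorname{tr}\big(\bar\Sigma^{-1}(\Sigma_J-\Sigma_j)\big).$$

The matrix inside $\ell$ has eigenvalues at most $1+1/a$, and on that range $\ell(x)\ge c(x-1)^2$. Hence

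$$c\|\Sigma_j-\bar\Sigma\|_F^2+\operatorname{tr}(\Sigma_J-\Sigma_j)\le4n\varepsilon+2\iota_j. \tag{17}$$

For a symmetric matrix $\Sigma$, define the polynomial

$$\sigma(\Sigma)(\omega)\triangleq\frac1n\sum_{s,t}\Sigma(s,t)e^{i(s-t)\omega}.$$

The map $\sigma$ is linear and order preserving, with $\sigma(I)=1$, $\int\sigma(\Sigma)=n^{-1}\operatorname{tr}\Sigma$ and $\|\sigma(\Sigma)\|_2^2\le n^{-1}\|\Sigma\|_F^2$. By (8) and the convergence of Fejér means, $\sigma(\bar\Sigma)\to f/(1+f)$ in $L^2$.

Put $\sigma_j=\sigma(\Sigma_j)$. Then $0\le\sigma_0\le\cdots\le\sigma_J\le1$, the polynomial $\sigma_0$ is constant, and $\deg\sigma_j<2^{j+2}$. Since $\iota_J\le6n\varepsilon$ by (c), inequality (17) gives, for large $n$,

$$\|\sigma_J-f/(1+f)\|_2^2\le C\varepsilon.$$

By (17) and (c), the decomposition $\sigma_J=\sigma_0+\sum_{j=1}^J(\sigma_j-\sigma_{j-1})$ has cost at most

$$\sum_{j<J}2^{j+3}\int(\sigma_J-\sigma_j)\le8\sum_{j<J}2^j(4\varepsilon+2\iota_j/n)\le160\ln M .$$

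Finally, apply Lemma 1 with a function $\psi:[0,2]\to[0,2]$ that equals $x/(1-x)$ on $[0,1/2]$. Then $g=\psi(\sigma_J)\le2$ has a decomposition of cost at most $C\ln M$, and $\|g-f\|_2^2\le C\varepsilon$. Hence $V_f(C\varepsilon)\le C\ln M$. □

## 4. Convergence rates

The logarithmic terms in Theorem 1 do not affect growth exponents, so the exponent is determined for every source in our class.

**Corollary 1:** Assume (1). Let $s^*$ be the supremum of those $s\in(0,1)$ for which

$$\sum_j2^{jsp}\|\Delta_jf\|_p^p<\infty,\qquad p=\frac2{1+s},$$

that is, for which $f$ lies in the Besov space $B^s_{p,p}$. Set $s^*=0$ if there is no such $s$. Then

$$\limsup_{\varepsilon\to0}\frac{\ln\ln M_f(\varepsilon)}{\ln(1/\varepsilon)}=\frac{1-s^*}{2s^*},$$

where the right side is infinite if $s^*=0$. The same holds for $M_f^*$.

*Proof:* By Theorem 1, the left side is the infimum of the $r>0$ for which $N_f(\varepsilon)=O(\varepsilon^{-r})$. By (7) and Lemma 2(a), this condition is equivalent to $K(\lambda)=O(\lambda^\theta)$ as $\lambda\to0$, with $\theta=1/(1+r)$. For $r=(1-s)/2s$ we have $\theta=sp=2-p$. Integrating (9) gives

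$$\int_0^\infty K(\lambda)\lambda^{-\theta-1}d\lambda=\frac1{\theta(1-\theta)}\sum_j2^{jsp}\|\Delta_jf\|_p^p .$$

The function $K$ is nondecreasing and bounded. Convergence of the integral therefore implies $K(\lambda)=O(\lambda^\theta)$, and this bound implies convergence for every smaller positive exponent. □

For Hölder spectra the logarithmic gap disappears in the worst case.

**Corollary 2:** Let $f$ satisfy (1) and be Hölder continuous of order $0<s<1$. Then the infimum of $\bar D(Q\|P)$ over $M$ state HMM's is $O\big((\ln M)^{-2s/(1-s)}\big)$. This is the exact order if $\inf_j2^{js}\|\Delta_jf\|_1>0$, as for

$$f=\tfrac12+c_1\sum_{j\ge0}2^{-js}\cos2^j\omega$$

with small $c_1>0$.

*Proof:* Constants here may depend on $f$ and $s$, and $\varepsilon$ is small. The function $u=1/f$ is Hölder of order $s$, so $\|\Delta_ju\|_\infty\le C2^{-js}$. Take $R=u*\mathcal V_{J-1}$, with $J$ the least integer for which $C2^{-Js}\le\sqrt\varepsilon$. Then $R$ is a constant minus

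$$\sum_{j<J}\big(\|\Delta_ju\|_\infty-\Delta_ju\big),$$

a decomposition of cost at most $C2^{J(1-s)}$. Lemma 3 gives $\ln M_f(\varepsilon)\le C\varepsilon^{-(1-s)/2s}$.

Conversely, if $\|f-g\|_2^2\le\varepsilon$, then $\|g\|_B\ge2^j(\|\Delta_jf\|_1-6\sqrt\varepsilon)$ for every $j$. Choosing $2^{-js}$ to be about a large multiple of $\sqrt\varepsilon$ gives $N_f(\varepsilon)\ge c\varepsilon^{-(1-s)/2s}$. Now apply Theorem 1. □

The last corollary treats a single echo, and combs of peaks and notches. The symbol $\asymp$ denotes equality up to absolute constant factors.

**Corollary 3:** There is an absolute constant $c_0>0$ such that the following hold for integers $m\ge1$.

(a) Let $f=\frac12+\theta\cos m\omega$, with $0<\theta\le\frac14$ and $m\theta\ge\ln^2(1/\theta)$. At $\varepsilon=c_0\theta^2$,

$$\ln M_f(\varepsilon)\asymp\ln M_f^*(\varepsilon)\asymp m\theta .$$

(b) Let $f_\pm=\frac12\pm\frac14\phi_j(m\omega)$, with $j\ge4$ and $m\ge j^2$. At $\varepsilon=c_02^{-j}$,

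$$\ln M^*_{f_+}(\varepsilon)\asymp m,\qquad\ln M^*_{f_-}(\varepsilon)\asymp mj .$$

*Proof:* (a) The decomposition $f=(\frac12-\theta)+\theta(1+\cos m\omega)$ gives $V_f\le m\theta$. The matrix $H(g)$ has an antidiagonal of $m$ entries equal to $\hat g(m)$, so $N_f(\varepsilon)\ge m(\theta/2-\sqrt\varepsilon)$. Apply Theorems 1 and 2.

(b) The definition of $f_+$ is a decomposition of cost at most $m/4$. The identity $1-\phi_j=\sum_{i<j}(\phi_i-\phi_{i+1})$ gives a decomposition of $f_-$ of cost at most $mj/4$.

For the lower bounds, let $g=\sum_np_n$ satisfy $\|g-f_\pm\|_2^2\le2^{-j}/400$. Put $u_n=\sum_{k>n}p_k\ge0$, so that the cost is $\sum_{n\ge0}\int u_n$. Let $F=2^j\phi_j$, and for $0\le i\le j-4$ define

$$h(\omega)=(F*\mathcal V_i-F)(m\omega).$$

This function has no frequencies $|k|\le m2^i$. It satisfies $-2^{j+1}\le h\le3\cdot2^i$ and $\|h\|_2\le2^{j/2}$. Since $\int F\phi_j\ge2/3$, we have

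$$\int h(\omega)\phi_j(m\omega)\le\tfrac3{16}-\tfrac23 .$$

Hence, for $n\le m2^i$,

$$\mp\int hu_n=\mp\int hg\ge\tfrac{23}{192}-\tfrac1{20}\ge\tfrac1{16}.$$

For $f_+$, take $i=j-4$. This gives $\int u_n\ge2^{-j-5}$ for $n\le m2^{j-4}$, and a cost of at least $cm$. For $f_-$, we get $\int u_n\ge2^{-i}/48$ for $n\le m2^i$ and every $i\le j-4$, and a cost of at least $cmj$. Apply Theorem 2. □

In (b), the Hankel matrices of $f_+$ and $f_-$ differ only in sign, so $N_{f_+}=N_{f_-}$. For the reverse measure, notches thus cost more than peaks of the same shape, and the logarithmic factor in Theorem 1 cannot be removed.

In (a), the Hankel rank is $m$, and the mutual information between past and future has order $m\theta^2$. The true answer $m\theta$ lies between them.

This source also separates our criterion from a covariance constrained one like that of [1]. Let a phase cycle through $0,\ldots,m$ from a uniform start, and attach an independent random sign to each cycle. At phases $0$ and $m$, emit the sign times $\sqrt{(m+1)\theta/2}$, and at all times add Gaussian noise of variance $\frac12-\theta$. This HMM has $2m+2$ states and reproduces every covariance of the source. Its discrimination information, minimized over all PD's with those covariances, is therefore zero. Yet any HMM within rate $c_0\theta^2$ of the Gaussian source has at least $e^{cm\theta}$ states.
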